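\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mc}{\mathcal}
\newcommand{\Hd}{\mathcal{H}^d}
\newcommand{\tod}{\overset{\mathrm{D}}{\to}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Limit laws for small inter-point distances in a stationary
$m$-dependent sequence without joint densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic R\'enyi entropy can be estimated by counting $\ep$-close pairs of
observations. For an $m$-dependent sequence in $R^d$ with regular joint densities,
this count is known to have the same Poisson limit as under independence. We ask what
happens when only the marginal distribution has a density. We find a necessary and
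sufficient condition for the Poisson limit. When it fails, close pairs come in
clusters. The cluster around a typical observation has a limit distribution if and
only if the $d$-dimensional part of the pair distributions is rectifiable. For a scalar
sequence $X_t=F(Z_t,\ldots,Z_{t+m})$ with independent absolutely continuous scalar
innovations, this leads to a sharp smoothness threshold. The number of close pairs at
lags above $m$ is asymptotically Poisson if $F$ is analytic, and compound Poisson if
$F\in C^m$. It may have no limit distribution although $F\in C^{m-1,\alpha}$ for all
$\alpha<1$. We also give confidence intervals that remain valid in this case.
\end{abstract}

\noindent\emph{AMS subject classification:} 60F05, 60G10, 62G20, 28A75, 94A17
\medskip

\noindent\emph{Keywords:} Quadratic R\'enyi entropy, $m$-dependence, inter-point
distances, compound Poisson distribution, rectifiability, Sard's theorem

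\section{Introduction}

For a density $p(x)$, $x\in R^d$, the quadratic R\'enyi entropy is
\[
h_2=-\log q_2,\qquad q_2:=\int_{R^d}p(x)^2\,dx .
\]
The functional $q_2$ measures how often two independent observations nearly coincide.
It can therefore be estimated by counting the pairs in a sample that lie within a small
distance $\ep$ (Leonenko and Seleznjev, 2010). For independent samples, the Poisson and
normal limits of this count go back to Silverman and Brown (1978) and Jammalamadaka and
Janson (1986).

K\"allberg, Leonenko and Seleznjev (2013) extend these results to stationary
$m$-dependent sequences. For small $\ep$, their limits carry no trace of the
dependence. Their assumption $\mc A$ requires $p\in L_3(R^d)$ and, for any four distinct
terms, a joint density with a certain integrability. This excludes delay vectors, moving
maxima and running medians. More generally, it excludes every sequence in which one term
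is a function of another with positive probability.

We ask whether finite-range dependence alone forces the small inter-point distances to
have a limit law, and when that law is the one for independent samples. The answer is
decided by the mass that the distribution of $(X_0,X_h)$ puts on $d$-dimensional subsets
of $R^{2d}$. Without such mass, the limit is Poisson. Mass on a rectifiable set gives a
compound Poisson limit, which can be read from the tangent planes. Mass on a purely
unrectifiable set can destroy convergence. Our main result, Theorem~\ref{th:F}, finds
exactly how smooth a function of independent innovations must be to exclude the last
case. For scalar sequences, the number of derivatives needed is the range of
dependence $m$.

Several related problems have been studied. K\"allberg and Seleznjev (2013) obtain mean
square rates under $m$-dependence for estimators that omit short lags, a device familiar
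from Theiler (1986). Janson (2023) treats $m$-dependent $U$-statistics with a fixed
kernel. Barros et al.\ (2019) find the logarithmic order of the shortest distance between
two orbits of a mixing system. The closest precedent for our compound Poisson limit is
the work of Coelho and Collet (1994) and Faranda et al.\ (2018) on trajectories of a
smooth expanding map that approach each other at equal times. There the clustering is
expressed by the derivative of the map and the squared invariant density. In our problem
no map is given, and we have to decide whether differentiable relations between the terms
exist. We also use some known ideas: the harmonic mean formula for clusters (Aldous,
1989), the oscillation of correlation integrals on fractals (Theiler, 1988), and the
phenomenon, found by Whitney (1935), that a function with few derivatives can map its
critical set onto an interval.

We use the following notation. The sequence $X=\{X_t\}_{t=-\infty}^{\infty}$ in $R^d$ is
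strictly stationary and $m$-dependent, $m\ge1$, and $X_0$ has a density
$p\in L_2(R^d)$. Let $\mc P_h$ be the distribution of $(X_0,X_h)$. Write $|\cdot|$ for
the Euclidean norm, $B_r(z)$ for a closed ball, and $b_\ep=b_1\ep^d$ for the volume of
an $\ep$-ball in $R^d$. Put
\[
p_\ep(x):=P(|X_0-x|\le\ep),\qquad q_{2,\ep}:=\Ex p_\ep(X_0),\qquad c:=b_1q_2/2 .
\]
With $I_{ij}:=I(|X_i-X_j|\le\ep)$ and indices in $\{1,\ldots,n\}$, let
\[
N_n:=\sum_{i<j}I_{ij},\qquad N_n^*:=\sum_{j-i>m}I_{ij}.
\]
Let $Y_n$ and $Y_n^*$ be the minima of $|X_i-X_j|$ over the same two sets of pairs. We
always have $\ep=\ep(n)\to0$, and then $\Ex N_n^*=\binom{n-m}{2}q_{2,\ep}\sim cn^2\ep^d$.
If
\begin{equation}\label{short}
P(|X_0-X_h|\le\ep)=o(\ep^{d/2}),\qquad h=1,\ldots,m,
\end{equation}
then $\Ex(N_n-N_n^*)=o(n\ep^{d/2})$, and all our limit results for $N_n^*$ and $Y_n^*$
hold for $N_n$ and $Y_n$ as well. The letter $C$ denotes a constant that may change from
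line to line.

Section~\ref{sec:main} states the results and gives examples. Section~\ref{sec:app}
applies them to $\ep$-keys and to confidence intervals. The proofs are collected in
Section~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

Let $\Hd$ be the $d$-dimensional Hausdorff measure on $R^{2d}$. A set is
\emph{rectifiable} if countably many Lipschitz images of $R^d$ cover it up to an
$\Hd$-null set. It is \emph{purely unrectifiable} if it meets every such image in an
$\Hd$-null set. Consider the following condition.

\begin{enumerate}
\item[$\mc R.$] For $h=1,\ldots,m$, we have $\mc P_h(E)=0$ for every purely
unrectifiable Borel set $E$ with $\Hd(E)<\infty$.
\end{enumerate}

To describe clusters, let $X'$ be an independent copy of $X$, and let $P_\ep$ denote
probability conditional on $|X_0-X_0'|\le\ep$. Define the array $D=(D_{hk})$ and the
\emph{cluster size} $S_\ep$ by
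\[
D_{hk}:=|X_h-X_k'|/\ep,\quad |h|,|k|\le m,\qquad S_\ep:=\#\{(h,k):D_{hk}\le1\}.
\]
We consider $S_\ep$ under $P_\ep$, so that $S_\ep\ge1$, and put
$\theta(\ep):=\Ex_\ep S_\ep^{-1}$ and $v(\ep):=\Ex_\ep S_\ep$.

\subsection{Limit distributions for the number of close pairs}

Denote by $CP(\mu,S)$ the distribution of $\sum_s s\Pi_s$, where the $\Pi_s$ are
independent Poisson variables with means $\mu P(S=s)/s$. The first two results do not
assume $\mc R$.

\begin{proposition}\label{prop}\
\begin{itemize}
\item[(i)] If $cn^2\ep^d\to\mu$, $0<\mu<\infty$, then the total variation distance
between the distribution of $N_n^*$ and $CP(\mu,S_\ep)$ tends to zero. In particular,
$P(N_n^*=0)-e^{-\mu\theta(\ep)}\to0$.
\item[(ii)] As $\ep\to0$, $P_\ep(S_\ep\le(m+1)^2)\to1$. If $P(X_0=X_h)=0$ for
$h=1,\ldots,m$, then $P_\ep(S_\ep\le m+1)\to1$.
\end{itemize}
\end{proposition}

Let $A$ and $B$ run over the cubes of the grid with mesh $\ep$ in $R^d$, and set
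\[
g_h(\ep):=\sum_A\max_B P(X_0\in A,\ X_h\in B).
\]
This is the best chance of guessing the rounded value of $X_h$ from the rounded value
of $X_0$.

\begin{theorem}\label{th:Po}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $N_n^*\tod Po(\mu)$ whenever $cn^2\ep^d\to\mu$, $0<\mu<\infty$.
\item[(ii)] $cn^2(Y_n^*)^d\tod Exp(1)$.
\item[(iii)] $v(\ep)\to1$ as $\ep\to0$.
\item[(iv)] $g_h(\ep)\to0$ as $\ep\to0$, for $h=1,\ldots,m$.
\end{itemize}
Statement (i) holds for $N_n$ if and only if both (iv) and \eqref{short} hold.
\end{theorem}

\noindent\textbf{Remark 1.} By Lemma~\ref{lem:basic}(iii) below, (i)--(iv) hold if
$\mc P_1,\ldots,\mc P_m$ vanish on all sets of finite $\Hd$-measure. For this it is enough
that, for each $h$, one of $X_0,X_h$ has a nonatomic conditional distribution given the
other. This covers assumption $\mc A$, and also delay vectors $(Z_t,\ldots,Z_{t+m})$ of
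independent variables.
\medskip

Next we identify the limit in the presence of clusters. Among countable unions of graphs
of Lipschitz maps $R^d\to R^d$, choose one, $\Gamma$, that maximizes
$\sum_{|h|\le m}\mc P_h(\Gamma)$. For $(x,y)\in\Gamma$, let $J(x,y)$ be the derivative at
$x$ of one of these maps whose graph contains $(x,y)$. For almost every $x$, this matrix
exists and does not depend on the choice of the map.

Now let $\xi$ have density $p^2/q_2$. Given $\xi$, let $\hat X$ and $\hat X'$ be
independent, each distributed as $X$ conditional on $X_0=\xi$. Let $U$ be uniform on the
unit ball and independent of these variables. Define
\begin{equation}\label{S0}
S_0:=\#\{(h,k):\ |h|,|k|\le m,\ \hat X_h=\hat X_k',\ (\xi,\hat X_h)\in\Gamma,\
|J(\xi,\hat X_h)U|\le1\}.
\end{equation}

\begin{theorem}\label{th:R}\
\begin{itemize}
\item[(i)] Condition $\mc R$ holds if and only if, for almost every realization of $X$,
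the conditional distribution $P_\ep(D\in\cdot\mid X)$ converges weakly on
$[0,\infty]^{(2m+1)^2}$ as $\ep\to0$.
\item[(ii)] If $\mc R$ holds, then $S_\ep\tod S_0$. Consequently,
$N_n^*\tod CP(\mu,S_0)$ whenever $cn^2\ep^d\to\mu$, $0<\mu<\infty$, and
\[
P(cn^2(Y_n^*)^d>t)\to e^{-\theta t},\qquad t>0,\qquad\theta:=\Ex S_0^{-1}.
\]
\end{itemize}
\end{theorem}

The conditioning on $X$ in part (i) cannot be dropped, as the following example shows.
We have no geometric characterization of the unconditional convergence of $S_\ep$.
\medskip

\noindent\textbf{Example 1.} For $x\in[0,1)$ and $j\ge1$, let
$e_j:=4^j+\lfloor2^jx\rfloor$. Obtain $f(x)$ by reversing the order of the binary digits
of $x$ within each block $(e_j,e_{j+1}]$. The length of a block is determined by the
digits before it, so $f$ preserves Lebesgue measure. Fixing the first $e_j$ digits covers
the graph of $f$ by small squares whose sides add up to one. Hence the graph has finite
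$\mc H^1$-measure.

Take independent fair bits $\eta_t$ and uniform variables $W_t$. Put $X_t=f(W_{t-1})$ if
$(\eta_{t-1},\eta_t)=(1,0)$, and $X_t=W_t$ otherwise. Then $m=1$, and $\mc P_1$ gives
mass $1/4$ to the graph. Given the first $l$ digits of $x$, the first $l$ digits of
$f(x)$ contain $\min_j|l-e_j|$ unknown fair bits, for $l\ge5$. This number tends to
infinity in probability, so $g_1(2^{-l})\to0$. Comparing grids of similar mesh gives
$g_1(\ep)\to0$, and thus $S_\ep\tod1$. If $\mc R$ held, the first step of the proof of
Theorem~\ref{th:R} would give $\mc P_1(\Gamma)>0$, and \eqref{S0} would give
$P(S_0>1)>0$. So $\mc R$ fails.

\subsection{Functions of independent innovations}

Let $\{Z_t\}$ be i.i.d.\ vectors with a density in $R^{d_0}$, and let
\[
X_t=F(Z_t,\ldots,Z_{t+m}),\qquad \kappa:=\max(1,\ md_0-d+1).
\]
We still assume that $p\in L_2(R^d)$. In the scalar case $d=d_0=1$, we have $\kappa=m$.

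Call $F$ \emph{piecewise} $C^\kappa$ if there are $C^\kappa$ maps $F_1,F_2,\ldots$ such
that, at almost every point, $F$ agrees with one of them. Maxima and medians are of this
kind. So is every map of class $C^{\kappa-1,1}$ (Federer, 1969, 3.1.15). Here
$C^{\kappa-1,\alpha}$ means that the derivatives of order $\kappa-1$ are locally
H\"older with exponent $\alpha$.

\begin{theorem}\label{th:F}\
\begin{itemize}
\item[(i)] Suppose that $Z_0$ takes values in a connected open set $O$ and that $F$ is
real analytic on $O^{m+1}$. Then statements (i)--(iv) of Theorem~\ref{th:Po} hold.
\item[(ii)] If $F$ is piecewise $C^\kappa$, then $\mc R$ holds, and so do the limits in
Theorem~\ref{th:R}(ii).
\item[(iii)] For all $m\ge1$ and $d_0\ge d\ge1$, there are an innovation density and a
map $F\in\bigcap_{\alpha<1}C^{\kappa-1,\alpha}$ with the following properties. The
density $p$ is bounded and \eqref{short} holds, but for every $a>0$ and $\ep=an^{-2/d}$,
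the probability
\[
P(N_n=0)=P(n^{2/d}Y_n>a)
\]
has no limit as $n\to\infty$.
\item[(iv)] The distributions of $S_0$ obtained from sequences with $F\in C^\infty$ that
satisfy \eqref{short} are dense among the distributions on $\{1,\ldots,m+1\}$. Without
\eqref{short}, $P(S_0=(m+1)^2)$ can be arbitrarily close to one.
\end{itemize}
\end{theorem}

Thus, for $d_0\ge d$ and $0<\alpha\le1$, the class $C^{\kappa-1,\alpha}$ guarantees a
limit law if and only if $\alpha=1$. Part (iv) shows that both bounds in
Proposition~\ref{prop}(ii) are sharp, and that $C^\infty$ cannot replace analyticity
in (i).
\medskip

\noindent\textbf{Remark 2.} The number $\kappa$ is the smoothness in Sard's theorem for
maps $R^{md_0}\to R^d$. It involves only the $m$ innovations that two neighbouring terms
share, although each term depends on $m+1$.
\medskip

\noindent\textbf{Example 2.} Let $X_t=\max(Z_t,Z_{t+1})$, with $Z_t$ uniform on $[0,1]$.
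Then $\xi$ has density $3x^2$. Given $X_0=x$, one neighbour repeats this value with
probability $x$, and the conditional distributions have no other atoms. By \eqref{S0},
$S_0$ equals $1,2,4$ with probabilities $1/10,3/10,6/10$. Hence $\theta=2/5$ and
$v(\ep)\to31/10$.
\medskip

\noindent\textbf{Example 3.} Let $X_t=\max(\rho Z_t,Z_{t+1})$, where $0<\rho<1$ and
$P(Z_t\le x)=e^{-1/x}$. Here \eqref{short} holds and $q_2=1/(4(1+\rho))$. Apart from the
diagonal, $\Gamma$ consists of the lines through the origin with slopes $\rho$ and
$1/\rho$. On the event $X_1=\rho X_0$, the variable $X_0$ has subdensity
$g(x)=x^{-2}e^{-(1+\rho+1/\rho)/x}$. Each of the two lines contributes $\int g^2/q_2$ to
$P(S_0=2)$. Therefore $cn^2Y_n$ is asymptotically exponential with rate
\[
\theta=1-\frac{\rho^3(1+\rho)}{(1+\rho+\rho^2)^3}.
\]

\subsection{Estimation of the quadratic functional}

The estimator $\tilde Q_n:=\binom{n-m}{2}^{-1}N_n^*/b_\ep$ has mean
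$\tilde q_{2,\ep}:=q_{2,\ep}/b_\ep$. Let $\nu:=2q_2/b_1$ and
\[
\zeta:=\Var(p(X_0))+2\sum_{h=1}^m\Cov(p(X_0),p(X_h)).
\]
For a fixed $r\ge m$, we estimate $v(\ep)$ by
\[
\hat v_n:=\frac{\sum' I_{ij}\sum_{|h|,|k|\le r}I_{i+h,j+k}}{\sum' I_{ij}},
\]
where $\sum'$ runs over $r<i<j\le n-r$ with $j-i>3r$, and $0/0:=1$.

\begin{theorem}\label{th:N}
Let $n^2\ep^d\to\infty$.
\begin{itemize}
\item[(i)] Suppose that $p\in L_3(R^d)$, and that $\zeta>0$ or $n\ep^d$ is bounded. Then
\[
\Big(\frac{\nu\,v(\ep)}{n^2\ep^d}+\frac{4\zeta}{n}\Big)^{-1/2}
(\tilde Q_n-\tilde q_{2,\ep})\tod N(0,1).
\]
\item[(ii)] $\hat v_n-v(\ep)\to0$ in probability.
\end{itemize}
\end{theorem}

Condition $\mc R$ is not assumed here, and $v(\ep)$ may oscillate. Under assumption
$\mc A$, we have $v(\ep)\to1$, and part (i) gives the variances in Theorem~3 of
K\"allberg et al.\ (2013).

\section{Applications}\label{sec:app}

\noindent\emph{Choice of $\ep$-keys}

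Let $X_1,\ldots,X_n$ be the values of $d$ attributes in the records of a time series
database. These attributes form an $\ep$-key if $N_n=0$. Under assumption $\mc A$, the
best candidates are the attribute sets with the smallest $q_2$ (K\"allberg et al., 2013).
Now assume only \eqref{short}, and let $cn^2\ep^d\to\mu$. Proposition~\ref{prop} gives
\[
e^{-\mu}-o(1)\le P(N_n=0)\le e^{-\mu/(m+1)}+o(1),
\]
and Theorem~\ref{th:F}(iv) shows that neither bound can be improved. Under $\mc R$,
candidates should be ranked by $\theta q_2$. Attributes whose values are sometimes
computed from earlier records thus make better keys than their entropy suggests.
\bigskip

\noindent\emph{Confidence intervals for the entropy}

Let $p\in L_3(R^d)$, $n^2\ep^d\to\infty$ and $n\ep^d\to0$. Suppose that
$n\ep^{d/2}(\tilde q_{2,\ep}-q_2)\to0$, which is a condition on $p$ and $\ep$ only. In
Example~2, a nominal $95\%$ interval based on the variance $\nu$ has asymptotic coverage
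$P(|N(0,1)|\le1.96/\sqrt{3.1})\approx0.73$. On the other hand, Theorem~\ref{th:N} and the
delta method give
\[
(N_n^*/\hat v_n)^{1/2}\,(-\log\tilde Q_n-h_2)\tod N(0,1)
\]
for every stationary $m$-dependent sequence with this marginal density.

\section{Proofs}\label{sec:proofs}

We first state the known results that are needed.

\begin{lemma}[Theorem 2, Arratia et al., 1989]\label{lem:AGG}
Let $\{\chi_\alpha\}$ be finitely many indicators. Suppose that each $\chi_\alpha$ is
independent of $\{\chi_\beta:\beta\notin B_\alpha\}$, where $\alpha\in B_\alpha$. Then
the total variation distance between $\{\chi_\alpha\}$ and independent Poisson variables
with the same means is at most
\[
4\sum_\alpha\sum_{\beta\in B_\alpha}\Ex\chi_\alpha\Ex\chi_\beta
+4\sum_\alpha\sum_{\beta\in B_\alpha,\,\beta\ne\alpha}\Ex\chi_\alpha\chi_\beta .
\]
\end{lemma}

\begin{lemma}[Theorem 2.1, Jammalamadaka and Janson, 1986]\label{lem:JJ}
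Let $V_1,V_2,\ldots$ be i.i.d.\ and let $f_M$ be symmetric kernels. Put
$\bar f_M(x):=\Ex f_M(x,V_1)$ and
$\sigma_M^2:=\frac12M^2\Var f_M(V_1,V_2)+M^3\Var\bar f_M(V_1)$. Suppose that
$\sup|f_M|=o(\sigma_M)$ and $\sup_x\Ex|f_M(x,V_1)|=o(\sigma_M/M)$. Then
$\sum_{u<w\le M}f_M(V_u,V_w)$, centred at its mean and divided by $\sigma_M$, converges
in distribution to $N(0,1)$.
\end{lemma}

For a finite Borel measure $\beta$ on $R^{2d}$, let
$\Theta(\beta,z):=\limsup_{r\to0}r^{-d}\beta(B_r(z))$.

\begin{lemma}\label{lem:GMT}
Let $E\subset R^{2d}$ be a Borel set.
\begin{itemize}
\item[(i)] \textup{(Mattila, 1995, Theorem 6.9.)} If $\Theta(\beta,\cdot)\ge t$ on $E$,
then $t\Hd(E)\le C\beta(E)$. If $\Theta(\beta,\cdot)=0$ on $E$ and $\Hd(E)<\infty$, then
$\beta(E)=0$.
\item[(ii)] \textup{(Mattila, 1995, Theorems 7.7 and 15.6.)} If $\Hd(E)<\infty$, then
the sections of $E$ over almost every $x$, and over almost every $y$, are finite.
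Moreover, $E$ is the union of a rectifiable and a purely unrectifiable Borel set.
\item[(iii)] \textup{(Preiss, 1987.)} If $\lim_{r\to0}r^{-d}\beta(B_r(z))$ exists in
$(0,\infty)$ for $\beta$-almost every $z$, then $\beta$ is carried by a rectifiable set.
\item[(iv)] \textup{(Sard, 1942.)} Let $\Psi$ be a $C^k$ map from an open subset of $R^N$
to $R^d$, with $k\ge\max(1,N-d+1)$. Then its critical values, i.e., the images of the
points where its derivative has rank less than $d$, form a Lebesgue null set.
\end{itemize}
\end{lemma}

An $\Hd$-null set projects onto a Lebesgue null set, so it is null for every $\mc P_h$.
Call an event $G$, independent of $X'$, \emph{$h$-diffuse} if
$P(G,\,(X_0,X_h)\in E)=0$ whenever $\Hd(E)<\infty$.

\begin{lemma}\label{lem:basic}
As $\ep\to0$, the following statements hold.
\begin{itemize}
\item[(i)] $\sup_xp_\ep(x)=o(\ep^{d/2})$ and $q_{2,\ep}\sim b_\ep q_2$. The distribution
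of $X$ under $P_\ep$ has density $p_\ep(X_0)/q_{2,\ep}$ with respect to $P$, and this
density converges in $L_1(P)$ to $p(X_0)/q_2$.
\item[(ii)] If $|h-h'|>m$ or $|k-k'|>m$, then
$P(|X_h-X_k'|\le\ep,\ |X_{h'}-X_{k'}'|\le\ep)=o(q_{2,\ep})$.
\item[(iii)] An event $G$ is $h$-diffuse if, under $P(\cdot\mid G)$, one of $X_0,X_h$ has
a nonatomic conditional distribution given the other. If $G$ is $h$-diffuse, then for all
$k$ and $T<\infty$, we have $P_\ep(D_{hk}\le T\mid X)\to0$ almost surely on $G$, and
$P_\ep(G,\,D_{hk}\le T)\to0$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} \textit{(i)} The first claim follows from
$p_\ep(x)^2\le b_\ep\int_{B_\ep(x)}p^2$. The others follow from
\[
\Ex|p_\ep(X_0)/b_\ep-p(X_0)|\le\|p\|_2\,\|p_\ep/b_\ep-p\|_2\to0 .
\]
\textit{(ii)} If, say, $|h-h'|>m$, then $X_{h'}$ is independent of $(X_h,X')$. The
probability is therefore at most $q_{2,\ep}\sup p_\ep$.

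\noindent\textit{(iii)} The first claim follows from the finiteness of sections in
Lemma~\ref{lem:GMT}(ii), because $X_0$ and $X_h$ have densities. By
Lemma~\ref{lem:GMT}(i), the set $\{\Theta(\mc P_k,\cdot)>0\}$ has $\sigma$-finite
$\Hd$-measure. So $z=(X_0,X_h)$ lies outside it almost surely on $G$. We have
\begin{equation}\label{ratio}
P_\ep(D_{hk}\le T\mid X)\le\mc P_k(B_{(T+1)\ep}(z))/p_\ep(X_0),
\end{equation}
and $p_\ep(X_0)/b_\ep\to p(X_0)>0$ almost surely. This proves the almost sure limit. The
last limit follows from it by (i). \hfill$\Box$
\bigskip

\noindent\textit{Proof of Proposition~\ref{prop}.} \textit{(i)} We use the blocking of
K\"allberg et al.\ (2013). Fix $L>2m$ and take $M=\lfloor n/(L+m)\rfloor$ blocks
$V_1,\ldots,V_M$ of $L$ consecutive terms, separated by gaps of $m$ terms. The blocks are
i.i.d. Let $f_{uw}$ be the number of $\ep$-close pairs with one term in $V_u$ and the
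other in $V_w$. In what follows, $o(\cdot)$ refers to $n\to\infty$ with $L$ fixed, and
the constants in $O(\cdot)$ do not depend on $L$. The sum $\sum_{u<w}f_{uw}$ omits
$O(n^2/L)+o(n^2)$ terms of $N_n^*$. Hence the two differ with probability
$O(1/L)+o(1)$.

Represent two blocks as $(X_1,\ldots,X_L)$ and $(X_1',\ldots,X_L')$. Then
\[
sP(f_{12}=s)=q_{2,\ep}\sum_{i,j=1}^LP(f_{12}=s\mid|X_i-X_j'|\le\ep).
\]
If $m<i,j\le L-m$, then by Lemma~\ref{lem:basic}(ii) the conditional distribution on the
right is within $o(1)$ of that of $S_\ep$. At most $4mL$ positions remain, and for them
the conditional mean of $f_{12}$ is at most $(2m+1)^2+o(1)$. Thus
\begin{align}
\sum_{s\ge1}\big|sP(f_{12}=s)/q_{2,\ep}-L^2P_\ep(S_\ep=s)\big|&=O(L)+o(1),\label{b1}\\
\Ex f_{12}^2/q_{2,\ep}&=L^2v(\ep)+O(L)+o(1).\label{b2}
\end{align}
Apply Lemma~\ref{lem:AGG} to the indicators $I(f_{uw}=s)$, $u<w$, $1\le s\le L^2$. Two of
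them are neighbours if they share a block. The bound is at most
\[
CM^3\big((\Ex f_{12})^2+\Ex f_{12}f_{13}\big)\le CM^3L^4q_{2,\ep}\sup p_\ep
=o(n^3\ep^{3d/2})=o(1).
\]
So the numbers of block pairs with $f_{uw}=s$, $s\ge1$, are within $o(1)$ in total
variation of independent Poisson variables with means $\binom M2P(f_{12}=s)$. By
\eqref{b1}, these means differ from $\mu P_\ep(S_\ep=s)/s$ by $O(1/L)+o(1)$ in total. Let
$n\to\infty$ and then $L\to\infty$.
\medskip

\noindent\textit{(ii)} By Lemma~\ref{lem:basic}(ii), with $P_\ep$-probability tending to
one, all pairs counted in $S_\ep$ lie in a square of $(m+1)\times(m+1)$ indices. Two
counted pairs $(h,k)$ and $(h',k)$ force $|X_h-X_{h'}|\le2\ep$. If there are no ties,
the probability of this event tends to zero under $P$, and by Lemma~\ref{lem:basic}(i)
also under $P_\ep$. Outside these events, each $k$ occurs at most once. \hfill$\Box$
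\bigskip

\noindent\textit{Proof of Theorem~\ref{th:Po}.} Proposition~\ref{prop} shows that (iii)
implies (i). The identity $\{Y_n^*>\ep\}=\{N_n^*=0\}$ shows that (i) implies (ii). Assume
(ii), take any $\ep_j\to0$, and choose $n_j$ with $cn_j^2\ep_j^d\to1$. Then
Proposition~\ref{prop} gives $\theta(\ep_j)\to1$. Since $S_\ep$ is bounded, (iii) follows.

To compare (iii) and (iv), put
\[
\pi_h^2:=\sum_{A,B}P(X_0\in A,X_h\in B)^2,\qquad
q_{hk}:=P(|X_0-X_0'|\le\ep,\ |X_h-X_k'|\le\ep).
\]
Then $v(\ep)=\sum_{|h|,|k|\le m}q_{hk}/q_{2,\ep}$, and the Cauchy--Schwarz inequality
gives
\[
q_{hk}\le3^{2d}\pi_h\pi_k,\qquad q_{hh}\ge d^{-2d}\pi_h^2 .
\]
The first bound holds because close points lie in equal or adjacent cubes. For the
second, subdivide each cube into cubes of side $\ep/d$. Also $\pi_{-h}=\pi_h$ and
$\pi_0^2=O(\ep^d)$. Hence (iii) holds if and only if $\pi_h^2=o(\ep^d)$ for
$h=1,\ldots,m$.

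Let $\bar p$ be the average of $p$ over the grid cubes, so that $\bar p\to p$ in $L_2$.
For $T\ge1\ge\ep$,
\[
\ep^{-d}\pi_h^2\le Tg_h(\ep)+\int_{\{\bar p>T\}}\bar p^{\,2},\qquad
g_h(\ep)\le P(|X_0|>T)+C(T/\ep)^{d/2}\pi_h .
\]
The first inequality splits the cubes $A$ according to whether $\bar p\le T$. The second
is the Cauchy--Schwarz inequality over the cubes that meet $B_T(0)$. Letting $\ep\to0$
and then $T\to\infty$ shows that (iii) and (iv) are equivalent.

Conditions (iv) and \eqref{short} clearly give the Poisson limit for $N_n$. Conversely,
let $N_n\tod Po(\mu)$. For every positive integer $T$,
\[
P(N_n>N_n^*)\le\Ex\min(N_n,T)-\Ex\min(N_n^*,T)+P(N_n^*\ge T).
\]
The first mean has a limit not exceeding $\mu$. The distributions $CP(\mu,S_\ep)$ have
mean $\mu$ and bounded variances, so the second mean is at least $\mu-C/T-o(1)$. The last
term is at most $C/T$. Hence $P(N_n>N_n^*)\to0$, and (i) holds. Finally, the sample
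contains $\lfloor n/(2m+1)\rfloor$ independent copies of $(X_0,X_h)$. Therefore
$nP(|X_0-X_h|\le n^{-2/d})\to0$, which gives \eqref{short} by monotonicity.
\hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorem~\ref{th:R}.} Suppose that $\mc R$ holds. We first show
that the event $\{(X_0,X_h)\notin\Gamma\}$ is $h$-diffuse for $|h|\le m$. Condition
$\mc R$ extends to $h<0$ by exchanging coordinates, and it is trivial for $h=0$. By
Lemma~\ref{lem:GMT}(ii), it is therefore enough to consider the image of a Lipschitz map
$\psi=(\psi_1,\psi_2):R^d\to R^{2d}$.

By the area formula, $\psi_1$ maps the points where its derivative is singular or does
not exist onto a null set. Their image under $\psi$ is thus $\mc P_h$-null. The other
points form countably many Borel sets on which $\psi_1$ has a Lipschitz inverse (Federer,
1969, 3.2.2). The image of each such set under $\psi$ lies in a Lipschitz graph. By the
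maximality of $\Gamma$, it has no $\mc P_h$-mass outside $\Gamma$, as required.

Write $\Gamma$ as a disjoint union of Borel sets
$\Gamma_l=\{(x,\phi_l(x)):x\in A_l\}$, $l\ge1$, where each $\phi_l$ is Lipschitz on
$R^d$. Put $\ell_h=l$ if $(X_0,X_h)\in\Gamma_l$, and $\ell_h=0$ if
$(X_0,X_h)\notin\Gamma$. Define $\ell'$ from $X'$ in the same way. For each of the
countably many values $\lambda$ of the vector $\ell$, let $p_\lambda$ be the subdensity
of $X_0$ on $\{\ell=\lambda\}$. We choose it to vanish outside $A_{\lambda_k}$ whenever
$\lambda_k\ne0$.

Almost surely, $x=X_0$ is a Lebesgue point of $p$ and of every $p_\lambda$, all $\phi_l$
are differentiable at $x$, and $p(x)=\sum_\lambda p_\lambda(x)>0$. Let
$U_\ep:=(X_0'-X_0)/\ep$. Under $P_\ep(\cdot\mid X)$, the pair $(U_\ep,\ell')$ has density
\[
\ep^dp_\lambda(x+\ep u)/p_\ep(x),\qquad|u|\le1 .
\]
For each $\lambda$, this converges in $L_1(du)$ to $p_\lambda(x)/(b_1p(x))$. The limit
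has total mass one, so the convergence holds in total variation. In the limit, $U_\ep$
is uniform and independent of $\ell'$, and $\ell'$ is distributed as $\ell$ given
$X_0=x$. For the entry $D_{hk}$ there are four cases.

\begin{enumerate}
\item[1)] If $\ell_h=0$, then $D_{hk}\to\infty$ in conditional probability, by
Lemma~\ref{lem:basic}(iii).
\item[2)] Let $\ell_h\ne0$ and $\ell_k'=0$. The restriction $\beta$ of $\mc P_k$ to the
complement of $\Gamma$ satisfies $\beta(\Gamma)=0$. By Lemma~\ref{lem:GMT}(i),
$\Theta(\beta,z)=0$ for $\Hd$-almost every $z\in\Gamma$, and hence for $\mc P_h$-almost
every $z\in\Gamma$. Bound \eqref{ratio} with $\beta$ in place of $\mc P_k$ shows that
$D_{hk}\to\infty$ in conditional probability on $\{\ell_k'=0\}$.
\item[3)] Let $\ell_h=l$ and $\ell_k'=l'$ be nonzero and different. Only values of
$\ell'$ with $p_{\ell'}(x)>0$ matter, so $x\in A_l\cap A_{l'}$. Then
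$\phi_l(x)\ne\phi_{l'}(x)$, and $D_{hk}\to\infty$.
\item[4)] If $\ell_h=\ell_k'=l\ne0$, then
$D_{hk}=|\phi_l(x+\ep U_\ep)-\phi_l(x)|/\ep=|J(x,X_h)U_\ep|+o(1)$.
\end{enumerate}
This proves that the conditional distribution of $D$ converges almost surely.

For part (ii), integrate over $X$, using Lemma~\ref{lem:basic}(i). In the limit, $X_0$
has density $p^2/q_2$. For two sequences with the same value at time zero, the relation
$\ell_h=\ell_k'\ne0$ means that $X_h=X_k'$ and $(X_0,X_h)\in\Gamma$. Moreover,
$P(|JU|=1)=0$ for every matrix $J$. Hence $S_\ep\tod S_0$, and the remaining claims follow
from Proposition~\ref{prop}.

It remains to prove the converse in (i). Fix $h$ and a realization of $X$ for which the
conditional distribution of $D$ converges and $p_\ep(X_0)/b_\ep\to p(X_0)\in(0,\infty)$.
Put $z=(X_0,X_h)$. For all but countably many $t\in(0,1)$, the ratio
\[
\mc P_h(B_{t\ep}(z))/p_\ep(X_0)=P_\ep(D_{00}^2+D_{hh}^2\le t^2\mid X)
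\]
converges. One such $t$ suffices to show that $\lim_{r\to0}r^{-d}\mc P_h(B_r(z))$ exists
and is finite. This holds for $\mc P_h$-almost every $z$.

Where this limit is zero, $\mc P_h$ charges no set of finite $\Hd$-measure, by
Lemma~\ref{lem:GMT}(i). The restriction of $\mc P_h$ to the set where the limit is
positive has the same limit almost everywhere on that set, by the Lebesgue--Besicovitch
differentiation theorem. By Lemma~\ref{lem:GMT}(iii), it is carried by a rectifiable set.
This set meets every purely unrectifiable set in an $\Hd$-null set, so $\mc R$ holds.
\hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorem~\ref{th:F}.} Let $\Psi$ be a $C^1$ map from an open
subset of $R^N$ to $R^{2d}$. Suppose that a Borel set $E$ meets every Lipschitz image of
$R^j$ in an $\mc H^j$-null set. Then
\begin{equation}\label{slice}
\operatorname{rank}\Psi'<j\quad\mbox{almost everywhere on }\Psi^{-1}(E).
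\end{equation}
Indeed, fix all but $j$ coordinates. By the area formula, the corresponding $j$ columns
of $\Psi'$ are linearly dependent at almost every point of this slice that is mapped into
$E$. Fubini's theorem, applied to each choice of columns, gives \eqref{slice}.
\medskip

\noindent\textit{(i)} Fix $1\le h\le m$. Regard $G_t(z):=F(z_t,\ldots,z_{t+m})$, for
$0\le t\le h(m+1)$, as analytic maps on one finite power of $O$, which is connected. Let
$\mc T_t(z)$ be the row space of $G_t'(z)$. Since $X_0$ has a density,
Lemma~\ref{lem:GMT}(iv) shows that $F'$ has rank $d$ somewhere. By analyticity,
$\dim\mc T_t=d$ almost everywhere.

Suppose that $(G_0,G_h)$ had rank at most $d$ everywhere. Then $\mc T_0=\mc T_h$ almost
everywhere, and shifting gives $\mc T_0=\mc T_h=\cdots=\mc T_{h(m+1)}$. This is
impossible, since $G_0$ and $G_{h(m+1)}$ have no variable in common. Hence $(G_0,G_h)$
has rank at least $d+1$ somewhere, and therefore almost everywhere. By \eqref{slice} with
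$j=d+1$, the measure $\mc P_h$ vanishes on all sets of finite $\Hd$-measure. The same is
true of $\mc P_{-h}$. Lemma~\ref{lem:basic}(iii), applied to both $X$ and $X'$, gives
$v(\ep)\to1$.
\medskip

\noindent\textit{(ii)} Fix $1\le h\le m$ and write $X_0=F(A,B)$ and $X_h=F(B,A^+)$, where
\[
A=(Z_0,\ldots,Z_{h-1}),\quad B=(Z_h,\ldots,Z_m),\quad A^+=(Z_{m+1},\ldots,Z_{m+h}).
\]
These three vectors are independent, and $B$ has at most $md_0$ coordinates. Let $E$ be
purely unrectifiable with $\Hd(E)<\infty$, and put $G:=\{(X_0,X_h)\in E\}$. We must show
that $P(G)=0$.

Let $i$ be the first index with $X_0=F_i(A,B)$. Apply \eqref{slice} with $j=d$ to each of
the countably many maps $(a,b,a^+)\mapsto(F_l(a,b),F_{l'}(b,a^+))$. This gives
\begin{equation}\label{crit}
\operatorname{rank}\partial_bF_i(A,B)<d\quad\mbox{almost surely on }G.
\end{equation}
So, on $G$, the point $X_0$ is a critical value of $F_i(A,\cdot)$. These critical values
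form a null set, but the set depends on $A$. We now replace it by a null set that is
independent of $X_0$.

Let $\lambda_b$ be the distribution of $F(A,b)$. By Lemma~\ref{lem:GMT}(ii), the section
$\{x:(x,X_h)\in E\}$ is almost surely finite. It is determined by $(B,A^+)$, and given
$(B,A^+)$ the vector $X_0$ has distribution $\lambda_B$. Hence, almost surely on $G$, the
point $X_0$ is an atom of $\lambda_B$. Take independent copies $A_1,A_2,\ldots$ of $A$,
independent of $\{Z_t\}$. The vectors $F(A_u,B)$, $u\ge1$, almost surely hit every atom
of $\lambda_B$. Thus, almost surely on $G$, there are $u$ and $l$ with
\[
X_0=F_i(A,B)=F_l(A_u,B).
\]
Two $C^1$ maps have equal derivatives at almost every point where they agree. Since $B$
has a density and is independent of $(A,A_u)$, it follows that
$\partial_bF_l(A_u,B)=\partial_bF_i(A,B)$ almost surely on this event. By \eqref{crit},
$X_0$ belongs, almost surely on $G$, to
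\[
\mc N:=\bigcup_{u,l}\{\mbox{critical values of }b\mapsto F_l(A_u,b)\}.
\]
By Lemma~\ref{lem:GMT}(iv) and the definition of $\kappa$, the set $\mc N$ has Lebesgue
measure zero. It depends only on $A_1,A_2,\ldots$, which are independent of $X_0$. Since
$X_0$ has a density, $P(G)\le P(X_0\in\mc N)=0$.
\medskip

\noindent\textit{(iii)} Here $\kappa=md_0-d+1$. Construct a Cantor set $K\subset[0,1]$ by
removing, at step $l\ge1$, a central open interval of length $2^{-l}l^{-2}$ from each of
the $2^{l-1}$ current intervals. Then $K$ has measure $1-\pi^2/12>0$. Code each point of
$K$ by its sequence of left and right choices. For a uniform point, the code consists of
independent fair bits.

For $b\in K^\kappa$, let $y(b)\in[0,1]$ be the number whose binary digits interleave the
$\kappa$ codes. Let $y^\circ(b)$ be obtained from it by flipping the digits in positions
$1,4,9,16,\ldots$. If $l$ is the first step at which the codes of $b$ and $b'$ differ,
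then
\[
|b-b'|\ge2^{-l}l^{-2},\qquad
\max(|y(b)-y(b')|,\ |y^\circ(b)-y^\circ(b')|)\le2^{-\kappa(l-1)}.
\]
Both increments are therefore at most $C_\alpha|b-b'|^{\kappa-1+\alpha}$ for every
$\alpha<1$. We use Whitney's extension theorem (Stein, 1970, Ch.~VI, Theorem~4), with all
derivatives of positive order prescribed to be zero. It shows that a function on a compact
set with this bound has a $C^{\kappa-1,\alpha}$ extension, which does not depend on
$\alpha$.

For $b=(b^{(1)},b^{(2)})\in K^{d-1}\times K^\kappa=K^{md_0}$, put
\[
\Phi(b):=(b^{(1)},\,y(b^{(2)})),\qquad\Phi^\circ(b):=(b^{(1)},\,2+y^\circ(b^{(2)})).
\]
Let $W_t$ be uniform on $K^{d_0}$ and let $\eta_t$ be fair bits, all independent. Obtain
$Z_t$ by adding $2\eta_t$ to the first coordinate of $W_t$. Put
$B_t:=(W_{t+1},\ldots,W_{t+m})$, and call $t$ \emph{active} if
$(\eta_{t+1},\ldots,\eta_{t+m})=(1,0,\ldots,0)$. Define
\[
X_t:=\begin{cases}
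\Phi(B_t),&t\mbox{ is active},\\
\Phi^\circ(B_{t-1}),&t-1\mbox{ is active and }t\mbox{ is not},\\
(W_{t,1},\ldots,W_{t,d-1},\,4+W_{t,d}),&\mbox{otherwise}.
\end{cases}
\]
This is a function of $(Z_t,\ldots,Z_{t+m})$, defined on finitely many disjoint compact
sets. The extensions above, joined by smooth cutoff functions, give
$F\in\bigcap_{\alpha<1}C^{\kappa-1,\alpha}$.

Condition on the bits $\{\eta_t\}$. Terms of the three types are uniform on
$K^{d-1}\times[0,1]$, $K^{d-1}\times[2,3]$ and $K^{d-1}\times(4+K)$, respectively.
Different active times use disjoint sets of $W$'s, so two terms of the same type are
independent. Hence $p$ is bounded, and the probability in \eqref{short} is $O(\ep^d)$.

Call two terms \emph{partners} if they are $\Phi(B_t)$ and $\Phi^\circ(B_t)$ for the same
$t$. Two distinct terms that are not partners are independent, with one exception: a term
$X_s$ of the third type, and a term built from a vector $B_t$ that contains $W_s$. In that
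case $s\ne t+1$. Since $d_0\ge d$, some coordinate of $W_{t+1}$ enters $y$ and $y^\circ$.
So the second term has a nonatomic distribution given $X_s$. For $h\ne0$, the event that
$X_h$ is not the partner of $X_0$ is therefore $h$-diffuse.

Apply Lemma~\ref{lem:basic}(iii) to both sequences. Outside an event of vanishing
$P_\ep$-probability, $S_\ep=2$ if $X_0$ and $X_0'$ have partners and these are
$\ep$-close, and $S_\ep=1$ otherwise. The $P_\ep$-probability that both have partners
tends to a constant $w>0$. Given this event and the common type, the distribution of
$(X_0,U_\ep)$ converges in total variation to a product of uniform distributions, by
continuity of translations in $L_1$. To pass to the partner, one flips the digits of the
last coordinate in the square positions and adds $\pm2$.

Fix $0<\tau<1$, and let $\ep\sim\tau\delta$, where $\delta=2^{-j^2}$ and $j\to\infty$.
With probability tending to one, the last coordinates of $X_0$ and $X_0'$ share their
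first $(j-1)^2$ digits. The flips before position $j^2$ then leave their difference
unchanged, and the flips after it change the difference by $o(\ep)$. If the two
coordinates lie in the same dyadic interval of length $\delta$, the flip at position
$j^2$ has no effect on the difference either. The partners are then $\ep$-close with
probability tending to one. Otherwise, the coordinates lie in adjacent intervals, this
flip changes the difference by $\pm2\delta$, and the partners are not $\ep$-close.

The probability of adjacent intervals tends to $\gamma\tau$, where $\gamma>0$ is the mean
absolute value of a coordinate of $U$. Hence
\[
\theta(\ep)\to1-\tfrac12w(1-\gamma\tau).
\]
For every $\tau\in(0,1)$, the sequence $\ep=an^{-2/d}$ has a subsequence of the above
form. By Proposition~\ref{prop} and \eqref{short}, $P(N_n=0)$ has a whole interval of
limit points.
\medskip

\noindent\textit{(iv)} Let $(w_1,\ldots,w_{m+1})$ be a probability vector and let
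$\delta>0$ be small. Take i.i.d.\ marks $\eta_t\in\{0,\ldots,m+1\}$ with
$P(\eta_t=s)=\delta\sqrt{w_s/s}$ for $s\ge1$, and independent $W_t$ uniform on $[0,1]^d$.
If the latest nonzero mark among $\eta_{t-m},\ldots,\eta_t$ is $\eta_{t-i}=s$ and $i<s$,
put $X_t:=W_{t-i}+a_{s,i}$. Otherwise, put $X_t:=\delta^{-3}W_t+a_0$. Choose the shifts
so that the resulting closed cubes are disjoint. With $Z_t$ formed as in (iii), $X_t$ is
affine in $(Z_{t-m},\ldots,Z_t)$ on each of finitely many disjoint compact sets. So $F$
can be taken in $C^\infty$.

Given the marks, terms in the same cube are independent, and so \eqref{short} holds. As
$\delta\to0$, the $s$ cubes of mark $s$ together contribute $\delta^2(w_s+o(1))$ to
$q_2$, while the large cube contributes $o(\delta^2)$. Given that $X_0$ lies in a cube of
mark $s$, all $s$ translates occur with probability $1-O(\delta)$. Here $J$ is the
identity matrix, so \eqref{S0} gives $P(S_0=s)\to w_s$. For the last claim, take
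$w_{m+1}=1$ and let all shifts $a_{m+1,i}$ coincide. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorem~\ref{th:N}.} \textit{(i)} Put
$\tau_n^2:=\frac12n^2q_{2,\ep}v(\ep)+n^3b_\ep^2\zeta$. By assumption, $\tau_n^2$ is of
exact order $n^2\ep^d+n^3\ep^{2d}$. It is enough to prove that
$(N_n^*-\Ex N_n^*)/\tau_n\tod N(0,1)$. Since $p\in L_3$, H\"older's inequality gives
$p_\ep(X_0)/b_\ep\to p(X_0)$ in $L_2(P)$.

Use the blocks from the proof of Proposition~\ref{prop}. We have
$\Ex(f_{12}\mid V_1)=L\sum_{i=1}^Lp_\ep(X_i)$, and its variance is
$L^2b_\ep^2(L\zeta+O(1)+o(1))$. Together with \eqref{b2}, this gives
$\sigma_M^2=\tau_n^2(1+O(1/L)+o(1))$ in Lemma~\ref{lem:JJ}. For large fixed $L$, the
conditions of that lemma hold, because $f_{12}\le L^2=o(\tau_n)$ and
$ML^2\sup p_\ep=o(n\ep^{d/2})$. Thus $\sum_{u<w}f_{uw}$ is asymptotically normal with
variance $\sigma_M^2$.

It remains to bound the variance of the sum over the set $\mc I$ of omitted pairs. Fix
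$(i,j)\in\mc I$, and call an index near if it is within $m$ of $i$ or $j$. For
$(i',j')\in\mc I$, consider $\Cov(I_{ij},I_{i'j'})$.
\begin{enumerate}
\item[1)] If neither $i'$ nor $j'$ is near, the covariance is zero.
\item[2)] If both are near, it is at most $q_{2,\ep}$. There are $O(1)$ such pairs.
\item[3)] If only one is near, say $i'$, it is at most $\Ex I_{ij}p_\ep(X_{i'})$. There
are $O(n)$ such pairs. When $j-i>2m$, the bound is at most
$\Ex p_\ep(X_0)^2=O(\ep^{2d})$. For the $O(n)$ pairs $(i,j)$ with $j-i\le2m$, it is at
most $q_{2,\ep}\sup p_\ep$.
\end{enumerate}
The variance is therefore at most
$C|\mc I|(\ep^d+n\ep^{2d})+o(n^2\ep^d)=\tau_n^2(O(1/L)+o(1))$. Let $n\to\infty$ and then
$L\to\infty$.
\medskip

\noindent\textit{(ii)} The sum $\sum'$ has $M_n\sim n^2/2$ terms, and in each of them the
windows around $i$ and $j$ are independent. By Lemma~\ref{lem:basic}(ii), the numerator
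of $\hat v_n$ has mean $M_nq_{2,\ep}(v(\ep)+o(1))$. The denominator has mean
$M_nq_{2,\ep}$. Every summand is at most $(2r+1)^2I_{ij}$. Counting covariances as above,
with $3r$ in place of $m$, bounds both variances by
$C(n^2q_{2,\ep}+n^3q_{2,\ep}\sup p_\ep)$. This is $o(n^4q_{2,\ep}^2)$, and Chebyshev's
inequality gives the claim. \hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D.\ (1989), \textit{Probability Approximations via the Poisson Clumping
Heuristic}, New York: Springer.

Arratia, R., Goldstein, L., Gordon, L.\ (1989), `Two moments suffice for Poisson
approximations: the Chen--Stein method', \textit{Ann.\ Probab.}, 17, 9--25.

Barros, V., Liao, L., Rousseau, J.\ (2019), `On the shortest distance between orbits and
the longest common substring problem', \textit{Adv.\ Math.}, 344, 311--339.

Coelho, Z., Collet, P.\ (1994), `Asymptotic limit law for the close approach of two
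trajectories in expanding maps of the circle', \textit{Probab.\ Theory Related Fields},
99, 237--250.

Faranda, D., Ghoudi, H., Guiraud, P., Vaienti, S.\ (2018), `Extreme value theory for
synchronization of coupled map lattices', \textit{Nonlinearity}, 31, 3326--3358.

Federer, H.\ (1969), \textit{Geometric Measure Theory}, New York: Springer.

Jammalamadaka, S.R., Janson, S.\ (1986), `Limit theorems for a triangular scheme of
$U$-statistics with applications to inter-point distances', \textit{Ann.\ Probab.}, 14,
1347--1358.

Janson, S.\ (2023), `Asymptotic normality for $m$-dependent and constrained
$U$-statistics, with applications to pattern matching in random strings and
permutations', \textit{Adv.\ Appl.\ Probab.}, 55, 841--894.

K\"allberg, D., Leonenko, N., Seleznjev, O.\ (2013), `Statistical estimation of quadratic
R\'enyi entropy for a stationary $m$-dependent sequence', arXiv:1303.1743.

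K\"allberg, D., Seleznjev, O.\ (2013), `Estimation of quadratic density functionals under
$m$-dependence', preprint.

Leonenko, N., Seleznjev, O.\ (2010), `Statistical inference for the $\ep$-entropy and the
quadratic R\'enyi entropy', \textit{J.\ Multivariate Anal.}, 101, 1981--1994.

Mattila, P.\ (1995), \textit{Geometry of Sets and Measures in Euclidean Spaces},
Cambridge: Cambridge University Press.

Preiss, D.\ (1987), `Geometry of measures in $R^n$: distribution, rectifiability, and
densities', \textit{Ann.\ of Math.}, 125, 537--643.

Sard, A.\ (1942), `The measure of the critical values of differentiable maps',
\textit{Bull.\ Amer.\ Math.\ Soc.}, 48, 883--890.

Silverman, B., Brown, T.\ (1978), `Short distances, flat triangles and Poisson limits',
\textit{J.\ Appl.\ Probab.}, 15, 815--825.

Stein, E.M.\ (1970), \textit{Singular Integrals and Differentiability Properties of
Functions}, Princeton: Princeton University Press.

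Theiler, J.\ (1986), `Spurious dimension from correlation algorithms applied to limited
time-series data', \textit{Phys.\ Rev.\ A}, 34, 2427--2432.

Theiler, J.\ (1988), `Lacunarity in a best estimator of fractal dimension',
\textit{Phys.\ Lett.\ A}, 133, 195--200.

Whitney, H.\ (1935), `A function not constant on a connected set of critical points',
\textit{Duke Math.\ J.}, 1, 514--517.
\par}
\end{document}
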